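# SMOOTHNESS THRESHOLDS FOR DEGENERACY OF THE GAP FUNCTION MAXIMUM PRINCIPLE IN GENERALIZED BILEVEL OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Idrissi, Lafhim and Ouakrim used the gap function to derive a maximum principle for control problems whose final state parametrizes a variational inequality. Their data are of class $C^1$. We study how much smoothness keeps this principle from degenerating. Let the state have dimension $n$ and the follower dimension $d\ge3$, and let the follower's constraints, which need not be convex, satisfy the Mangasarian–Fromovitz condition. Consider the costs of the processes that satisfy the principle with zero adjoint arc and zero measure. If the follower's operator is the gradient of a convex function, these costs form a null set for all $C^k$ data exactly when $k\ge(n+1)(d-1)$. For monotone operators, and for arbitrary ones, we show that the least such $k$ is of order $d(n+d)$, without determining the constant. For each $r\ge3$ we construct a problem with a scalar state, a quadratic cost, an affine monotone operator, and a fixed compact nonconvex set in $\mathbb R^{4r+2}$ with $C^{r^2}$ constraints. It is partially calm at all its local minimizers, its costs fill an interval, and every feasible process satisfies the maximum principle.

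**Keywords.** Degeneracy; Gap function; Generalized bilevel programming; Maximum principle; Morse–Sard theorem.

**2020 Mathematics Subject Classification.** 49K15, 49J52, 58K05, 90C33.

## 1. Introduction

A necessary optimality condition is of no use when every feasible point satisfies it. In state constrained control this can happen when the initial state lies on the boundary, and Lopes, Fontes and de Pinho [1] gave a constraint qualification that prevents it. In bilevel programming it can happen because the single-level reformulations have abnormal multipliers. Ye, Zhu and Zhu [2] treated this difficulty, for variational inequality constraints, by exact penalization.

Benita, Dempe and Mehlitz [3] combined remedies of both kinds for a convex follower that depends on the final state. El Idrissi, Lafhim and Ouakrim [4] extended their work to a variational inequality. The resulting principle [4, Theorem 4.2] is stated for $C^1$ data, without convexity of the follower's feasible set, and its hypotheses are chosen to avoid degeneracy [4, Remark 2.6].

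A third source of degeneracy remains. Whitney [5] found a function whose critical values fill an interval, and Morse [6] proved that this is impossible for a $C^k$ function of at most $k$ variables. The terminal cost in [4] has $n+d$ variables, so one might expect $n+d$ derivatives to be enough. However, the multiplier rule also involves several maximizers in the definition of the gap function, and each of them brings further variables.

Rifford [7] and Barbet, Dambrine, Daniilidis and Rifford [8] proved Morse–Sard theorems for distance functions and for minima of sufficiently smooth families. Our upper bounds use their idea of applying the classical theorem to several copies of the inner variable. Pauwels [9] constructed a min-max problem with Lipschitz, nondifferentiable data in which every point is stationary. Kalmoun [10] showed that the gap penalty can have infeasible local minimizers. We know of no earlier smoothness threshold for the rule of [2, 4], and of no lower bound beyond the value $n+d$ given by Whitney's examples.

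In this paper, we study the least $k$ such that, for all $C^k$ data satisfying the Mangasarian–Fromovitz condition, the extremals with zero adjoint arc and zero measure have a null set of costs. For $d\ge3$ we prove the following.

- For gradients of convex functions, the threshold is exactly $(n+1)(d-1)$.
- For monotone operators, and for arbitrary ones, it is of order $d(n+d)$. It lies between $(n+1)(d-1)$ and $(n+2)(d-1)$ if $n\ge d-3$. For fixed $n$ it lies between $(\frac1{16}-o(1))d^2$ and $(\frac14+o(1))d^2$.

Thus, for fixed $n$, passing from gradients to monotone operators changes the required smoothness from linear to quadratic in $d$. In both of our examples the hypotheses of [4, Theorem 4.2] hold at the global minimizer, and its conclusion holds at every feasible process.

Section 2 contains a Morse–Sard lemma and a construction of flat functions. Section 3 recalls the problem and defines the thresholds. Section 4 gives the upper bounds and the examples. Section 5 discusses their scope, and Section 6 concludes.

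## 2. Preliminaries

### 2.1. Basic tools

We write $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. "Null" refers to Lebesgue measure on $\mathbb R$. A system $\psi\le0$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at a point if some vector has a negative scalar product with all active gradients. We use three classical facts.

**(F1)** For $\kappa\ge1$, the critical values of a real $C^\kappa$ function on a $C^\kappa$ submanifold of Euclidean space of dimension at most $\kappa$ form a null set [6].

**(F2)** Every closed subset of Euclidean space is the zero set of a $C^\infty$ function with values in $[0,1]$.

**(F3)** Let $y$ minimize a linear function on $\{\psi\le0\}$, where $\psi\in C^1$ and MFCQ holds at $y$. Then Lagrange multipliers exist. If $\psi\in C^2$ and $\dot y$ is orthogonal to all active gradients, then some multiplier $\eta$ satisfies $\sum_j\eta_j\,\dot y^\top\nabla^2\psi_j(y)\dot y\ge0$ [11].

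**Definition 2.1.** A *block* is a $C^1$ map $c(\zeta,w)$ with values in a Euclidean space. Here $\zeta\in\mathbb R^N$, and $w$ is a finite-dimensional auxiliary variable, which may be absent. At a zero of $c$, its *defect* and its *conormal space* are
$$\delta=\dim\ker\nabla_wc,\qquad W=\{\nabla_\zeta c^\top\mu:\ \nabla_wc^\top\mu=0\}\subset\mathbb R^N.$$

By linear algebra,
$$\dot\zeta\in W^\perp\iff\nabla_\zeta c\,\dot\zeta+\nabla_wc\,\dot w=0\ \text{ for some }\dot w.\tag{2.1}$$

**Lemma 2.2.** *Let $\kappa\ge1$ and $f\in C^\kappa(\mathbb R^N)$, and fix a finite family of $C^\kappa$ blocks. Let $X$ be the set of $\zeta$ for which there are blocks $c_0,\dots,c_\ell$ of the family, repetitions allowed, with zeros $(\zeta,w_i)$ such that*
$$\nabla f(\zeta)\in W:=\sum_iW_i,\qquad \Delta:=N-\dim W+\sum_i\delta_i\le\kappa.$$
*Then $f(X)$ is null.*

*Proof.* Regard $C=(c_0,\dots,c_\ell)$ as a function of $(\zeta,w_0,\dots,w_\ell)$. By (2.1), the kernel of $\nabla C$ at the given zero projects onto $W^\perp$, with fibers of dimension $\sum_i\delta_i$. This kernel therefore has dimension $\Delta$, and the differential of $f$ vanishes on it.

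Choose components of $C$ whose gradients form a basis of the row space of $\nabla C$. The points where these components vanish and have independent gradients form a $C^\kappa$ manifold of dimension $\Delta$. The given zero is a critical point of $f$ on this manifold. Only countably many manifolds arise in this way, so (F1) applies. □

### 2.2. Flat functions on a Cantor set

Part (a) of the next lemma is classical in substance. Flat functions on nested cubes go back to Whitney [5] and Kaufman [12], and sums of such functions appear in Grinberg [13]. Parts (b) and (c) will allow us to turn the critical points into global maximizers.

**Lemma 2.3.** *Let $m\ge1$, $r\ge2$, $1\le k<mr$ and $Q=2^m$. There are a compact set $D\subset(0,1)^m$, identified homeomorphically with the sequences $\omega=(\omega_j)_{j\ge1}$ of digits in $\{0,\dots,Q-1\}$, and $C^k$ functions $A_1,\dots,A_r:\mathbb R^m\to[0,1]$, vanishing outside $[0,1]^m$, such that*

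(a) *$A_i(\omega)=Q^{i-1}\sum_j\omega_jQ^{-rj}$ and $\nabla A_i(\omega)=0$ for $\omega\in D$.*

*If also $m\ge4$, $r\ge3$ and $2k<mr$, they can be chosen together with a $C^k$ function $B$, vanishing outside $[0,1]^m$, such that $B\ge2$ on $D$ and, for all $i$,*

(b) *$A_i(w)-A_i(\omega)\le(B(w)-B(\omega))^2$ for all $\omega\in D$ and $w\in\mathbb R^m$;*

(c) *if $\omega$ has finitely many nonzero digits, then every number close enough to $B(\omega)$ equals $B(w)$ for some $w\in[0,1]^m$ with $A_i(w)\ge A_i(\omega)$.*

*Proof.* Put $\mu=Q^{-r/2}$. Choose $\rho\in(0,1/2)$ with $\rho^k>\mu^2$, and with $\rho^k>\mu$ if $2k<mr$. Place $Q$ disjoint closed cubes of side $\rho$ in $(0,1)^m$, and repeat this pattern in each of them by homothety. This gives a cube $I_\gamma$ for each finite word $\gamma$ of digits. Let $D$ be the limit set.

For words of length one, choose smooth functions $\chi_\gamma,\psi_\gamma$ with values in $[0,1]$ such that $\chi_\gamma=1$ near $I_\gamma$, $\psi_\gamma=1$ on $\operatorname{supp}\chi_\gamma$, and the $\psi_\gamma$ have disjoint compact supports in $(0,1)^m$. Define them for longer words by the same homotheties. Set
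$$A_i=Q^{i-1}\sum_{j\ge1}\mu^{2j}\sum_{|\gamma|=j}\gamma_j\chi_\gamma,\qquad B=2\sum_{j\ge1}\mu^{j-1}\sum_{|\gamma|=j}(\gamma_j+1)\psi_\gamma .$$
The terms of level $j$ have $C^k$ norms $O(\mu^{2j}\rho^{-kj})$ and $O(\mu^j\rho^{-kj})$, respectively. Each series thus converges in $C^k$ under its hypothesis. Every level is locally constant near $D$, which gives (a) and $B\ge2$ on $D$. The levels $j,j+1,\dots$ contribute to $A_i$ at most
$$Q^{r-1}(Q-1)\frac{\mu^{2j}}{1-\mu^2}\le\mu^{2j-2}.\tag{2.2}$$
In particular, $A_i\le1$.

For (b), consider the words $\gamma$ with $\chi_\gamma(w)>0$. If all of them are prefixes of $\omega$, then $A_i(w)\le A_i(\omega)$. Otherwise, let $\gamma$ be the shortest one that is not a prefix, and put $j=|\gamma|$. Both $w$ and $\omega$ lie in the parent cube of $I_\gamma$, so the levels below $j$ agree at these two points.

Since $\psi_\gamma(w)=1$, the terms of level $j$ in $B(w)$ and $B(\omega)$ differ by at least $2\mu^{j-1}$. At either point, the higher levels have a nonnegative sum of at most $2Q\mu^j/(1-\mu)\le\mu^{j-1}$, because $Q\mu\le1/4$. Hence $|B(w)-B(\omega)|\ge\mu^{j-1}$, and (2.2) gives (b).

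For (c), let $\gamma$ be a nonempty prefix of $\omega$ that contains all its nonzero digits. Then $A_i\ge A_i(\omega)$ on $I_\gamma$. The function $B$ is smaller than $B(\omega)$ on the boundary of $I_\gamma$, and larger at the point with digits $\gamma111\dots$. The intermediate value theorem completes the proof. □

By (a), the number $\sum_iA_i(\omega^i)$ is obtained by interleaving the digits of $\omega^1,\dots,\omega^r$ in base $Q$. Therefore
$$A_1(D)+\dots+A_r(D)=[0,1],\tag{2.3}$$
and the representation is unique for numbers that are not dyadic rationals.

## 3. The Problem and Its Critical Set

The problem considered in [4] is
$$\begin{cases}\min\ f(x(t_f),y)\\ \dot x=\phi(t,x,u),\quad x(t_i)=x_0,\quad u(t)\in\mathscr U,\quad g(t,x(t))\le0,\\ y\in S(x(t_f)).\end{cases}\tag{GBOCP}$$
For $a\in\mathbb R^n$, the follower's feasible set, gap function and solution set are
$$K(a)=\{z\in\mathbb R^d:G(a,z)\le0\},\qquad \varphi(a,y)=\sup_{z\in K(a)}\langle F(a,y),y-z\rangle,$$
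$$S(a)=\{y\in K(a):\varphi(a,y)=0\}.$$
Let $\Lambda(a,y)$ be the set of maximizers in the definition of $\varphi$.

Local minimality refers to the norm of $W^{1,1}\times\mathbb R^d$ for $(x,y)$. The problem is *partially calm* at a feasible process $(x^*,u^*,y^*)$, with constant $\beta$, if
$$f(x(t_f),y)+\beta\varphi(x(t_f),y)\ge f(x^*(t_f),y^*)$$
whenever $(x,u)$ satisfies the leader's constraints, $y\in K(x(t_f))$, the pair $(x,y)$ is near $(x^*,y^*)$, and the gap is small.

Put $a=x(t_f)$. The maximum principle of [4, Theorem 4.2] asks for an arc $p$, a nonnegative measure $\lambda$ supported where $g(t,x(t))=0$, and a number $\tau\ge0$. Let $R(t)=p(t)+\int_{[t_i,t)}\nabla_xg\,d\lambda$, with the closed interval when $t=t_f$. The conditions are
$$\|R\|_{L^\infty}+\lambda((t_i,t_f])+\tau>0,\qquad-\dot p=\nabla_x\phi^\top R,\qquad u(t)\in\operatorname*{argmax}_{u'\in\mathscr U}R(t)^\top\phi(t,x(t),u')\ \text{ a.e.},$$
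together with
$$(-R(t_f),0)=\tau\Big(\nabla f(a,y)+\beta\sum_{i=1}^\ell\alpha_i\xi_i\Big)+\nabla G(a,y)^\top\eta_0.\tag{3.1}$$
Here $\beta>0$, the $\alpha_i$ are convex weights, $\eta_0\ge0$ and $\eta_0^\top G(a,y)=0$. Moreover,
$$\xi_i=\nabla_{(a,y)}\big[\langle F(a,y),y-z_i\rangle-\eta_i^\top G(a,z_i)\big],$$
where $z_i\in\Lambda(a,y)$ and $\eta_i\ge0$ are held fixed in the differentiation and satisfy
$$F(a,y)+\nabla_zG(a,z_i)^\top\eta_i=0,\qquad\eta_i^\top G(a,z_i)=0.\tag{3.2}$$

**Definition 3.1.** The data $(f,F,G)$ are *admissible of class $C^k$* if they are $C^k$ and $G(a,\cdot)\le0$ satisfies MFCQ at every point of $K(a)$, for every $a$. Their *critical set* $\Sigma$ consists of the points $(a,y)\in\operatorname{gph}S$ at which (3.1)–(3.2) can be solved with $R(t_f)=0$ and $\tau=1$.

Our examples use the leader
$$[t_i,t_f]=[0,1],\qquad\dot x=u\in[0,1]^n,\qquad x(0)=0,\qquad g(t,x)=x_1-2.\tag{3.3}$$
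Its data are affine, its velocity set is convex, and its state constraint is never active. For admissible data, hypotheses $(C_1)$–$(C_6)$ of [4] therefore hold, and MFCQ excludes abnormal multipliers of the follower. Partial calmness is the only hypothesis of [4, Theorem 4.2] left to check.

**Proposition 3.2.** *A feasible process satisfies the maximum principle with $p\equiv0$ and $\lambda=0$ if and only if $(x(t_f),y)\in\Sigma$. For the leader (3.3) and a process with $x(1)\in(0,1)^n$, all multipliers have $p\equiv0$ and $\lambda=0$.*

*Proof.* If $p\equiv0$ and $\lambda=0$, the conditions reduce to $\tau>0$ and (3.1)–(3.2). For (3.3), we have $\lambda=0$, and $p$ is constant. If $p_j\ne0$, the maximum condition gives $u_j\equiv0$ or $u_j\equiv1$, so $x_j(1)\in\{0,1\}$. □

Thus the principle cannot exclude any feasible process that ends in $\Sigma$.

**Definition 3.3.** Let $k_{\rm all}(n,d)$ be the least $k$ such that $f(\Sigma)$ is null for all admissible data of class $C^k$. Define $k_{\rm mon}(n,d)$ in the same way for data with $F$ monotone in $y$. Define $k_{\rm grad}(n,d)$ in the same way for data with $F=\nabla_yh$, where $h$ is convex in $y$.

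## 4. Degeneracy of the Optimality Conditions

Throughout this section, $d\ge3$.

### 4.1. Upper bounds

Both upper bounds start from the same reduction. Let the data be admissible of class $C^k$ with $k\ge n+d$. Fix $\zeta=(a,y)\in\Sigma$ and a solution of (3.1)–(3.2).

Write $F=F(\zeta)$ and $M=\nabla_yF(\zeta)$, and let $\pi:\mathbb R^n\times\mathbb R^d\to\mathbb R^d$ be the projection. For $z\in K(a)$, let $I(z)$ be the active set. Let $J(z)\subset I(z)$ index a basis of the span of the active gradients $\nabla_zG_j(a,z)$, and let $T(z)$ be the orthogonal complement of that span.

If $F=0$, then MFCQ gives $\eta_i=0$ for $i\ge1$. Hence $\nabla f(\zeta)$ lies in the conormal space of the block $(F,G_{I(y)})$, which has no auxiliary variable. By Lemma 2.2, such points have a null set of costs. We may therefore assume that $F\ne0$.

Consider the $C^k$ blocks
$$c_0(\zeta)=G_{I(y)}(a,y),\qquad c_i(\zeta,z)=\big(G_{I(z_i)}(a,z),\ \langle F(\zeta),y-z\rangle\big),\tag{4.1}$$
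which vanish at $\zeta$ and at $(\zeta,z_i)$. By (F3) at $y$ and by (3.2),
$$\delta_0=0,\qquad F\in\pi W_0=T(y)^\perp,$$
$$\delta_i\le d-1,\qquad\xi_i\in W_i,\qquad\pi W_i\subset\mathbb R\big(F+M^\top(y-z_i)\big)\quad(i\ge1).\tag{4.2}$$
Thus (3.1) gives $\nabla f(\zeta)\in W=\sum_iW_i$.

We shall enlarge some blocks by new equations, with new auxiliary variables that occur only in those equations. This can only enlarge their conormal spaces. Once the blocks have been chosen, we discard blocks with $i\ge1$ until the family is minimal subject to $\nabla f(\zeta)\in W$. We denote the remaining number again by $\ell$. By minimality, when $W_1,\dots,W_\ell$ are added to $W_0$ in any order, each one increases the dimension.

It remains to obtain either $\Delta\le k$ with $C^k$ blocks, or $\Delta\le k-1$ with $C^{k-1}$ blocks. Our blocks depend only on index sets, so they form finite families, and Lemma 2.2 will apply.

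**Theorem 4.1.** *Let the data be admissible of class $C^k$ with $k\ge(n+1)(d-1)$. Suppose that, on $\operatorname{gph}S$,*
$$\langle\dot y,\nabla_yF\,\dot y\rangle\le0\ \Longrightarrow\ \nabla_yF\,\dot y=0.\tag{4.3}$$
*Then $f(\Sigma)$ is null. Condition (4.3) holds if $F(a,\cdot)$ is the gradient of a convex function or is strongly monotone.*

*Proof.* The last assertion holds because $M$ is then symmetric positive semidefinite or positive definite, respectively. Since $d\ge3$, we have $k\ge n+d$, so the reduction applies.

Put $E=T(y)\cap\ker M$. We choose $c_0$ so that
$$\delta_0=0,\qquad E^\perp\subset\pi W_0.\tag{4.4}$$
If $E=T(y)$, the block in (4.1) has these properties. Otherwise, write $I=I(y)$ and $J=J(y)$, and add the $C^{k-1}$ equations
$$F(\zeta)+\nabla_yG_J(\zeta)^\top\nu=0,\qquad\nabla_yG_i(\zeta)-\nabla_yG_J(\zeta)^\top\nu^i=0\quad(i\in I\setminus J),$$
with auxiliary variables $\nu,\nu^i\in\mathbb R^J$. They are solvable at $\zeta$. The defect is zero because $\nabla_yG_J^\top$ is injective.

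To verify the inclusion in (4.4), let $\dot y\perp\pi W_0$. By (2.1), the linearized equations can be solved with $\dot\zeta=(0,\dot y)$. In particular, $\dot y\in T(y)$. Put $q_j=\dot y^\top\nabla^2_{yy}G_j\,\dot y$. Taking scalar products of the new linearized equations with $\dot y$ gives
$$\langle\dot y,M\dot y\rangle+\sum_{j\in J}\nu_jq_j=0,\qquad q_i=\sum_{j\in J}\nu^i_jq_j\quad(i\in I\setminus J).$$
Every Lagrange multiplier $\eta$ for the minimizer $y$ of $\langle F,\cdot\rangle$ on $K(a)$ satisfies $\nu=\eta_J+\sum_{i\in I\setminus J}\eta_i\nu^i$. Hence
$$\sum_{j\in I}\eta_jq_j=-\langle\dot y,M\dot y\rangle.$$
By (F3), the left side is nonnegative for some $\eta$. Condition (4.3) now gives $\dot y\in E$, which proves (4.4).

Keep the other blocks as in (4.1). By (4.2) and (4.4), $\pi W_i\subset E^\perp\subset\pi W_0$ for $i\ge1$. Thus $W\subset\mathbb R^n\times\pi W_0$, and minimality gives $\ell\le n$. Also $\dim W\ge d-\dim E+\ell$. Therefore
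$$\Delta\le n+\dim E+\ell(d-2)\le\dim E+n(d-1).$$
If $E=T(y)$, the blocks are $C^k$ and $\dim E\le d-1$, so $\Delta\le k$. Otherwise the blocks are $C^{k-1}$ and $\dim E\le d-2$, so $\Delta\le k-1$. □

Without (4.3), more than $n$ points $z_i$ may remain. The next proof uses the fact that a point with a large defect limits their number.

**Theorem 4.2.** *The set $f(\Sigma)$ is null for all admissible data of class $C^k$ with*
$$k\ge\bar k(n,d):=\max_{1\le\delta\le d-1}\delta\,(n+d+1-\delta).$$

*Proof.* The choice $\delta=1$ shows that $k\ge n+d$. Keep $c_0$ as in (4.1). For $i\ge1$, put $J=J(z_i)$ and add to $c_i$ the $C^{k-1}$ equation
$$F(\zeta)+\nabla_zG_J(a,z)^\top\nu=0,$$
with a new auxiliary variable $\nu\in\mathbb R^J$. By (3.2), it is solvable at $(\zeta,z_i)$.

Let $\mathcal H=\sum_{j\in J}\nu_j\nabla^2_{zz}G_j(a,z_i)$. The kernel of $\nabla_{(z,\nu)}c_i$ consists of the pairs satisfying
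$$\dot z\in T(z_i),\qquad\mathcal H\dot z+\nabla_zG_J^\top\dot\nu=0.$$
Since $\dot z$ determines $\dot\nu$, these vectors $\dot z$ form a subspace $E_i\subset T(z_i)\subset F^\perp$ of dimension $\delta_i$. We claim that
$$M^\top E_i\subset\pi W_i\subset\mathbb RF+M^\top F^\perp.\tag{4.5}$$

Write a covector for $c_i$ as $(\mu_1,\mu_2,\mu_3)$, according to its three groups of equations. Its image under $\nabla_yc_i^\top$ is
$$\mu_2\big(F+M^\top(y-z_i)\big)+M^\top\mu_3.$$
If the covector annihilates $\nabla_\nu c_i$, then $\mu_3\in T(z_i)\subset F^\perp$. Since also $y-z_i\in F^\perp$, the second inclusion follows. For a kernel pair $(\dot z,\dot\nu)$, take the covector $(\dot\nu,0,\dot z)$, with $\dot\nu$ extended by zeros. It annihilates $\nabla_{(z,\nu)}c_i$ because $\mathcal H$ is symmetric. This proves the first inclusion.

Now pass to a minimal family. If $\ell=0$ or all defects vanish, then $\Delta\le n+d-1\le k-1$. Otherwise, number the blocks so that $\delta=\delta_1\ge1$ is the largest defect. Put
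$$U=\mathbb R^n\times(\pi W_0+M^\top F^\perp).$$
By (4.5), we have $W\subset U$ and $\pi(W_0+W_1)\supset\pi W_0+M^\top E_1$. Hence
$$\ell-1\le\dim U-\dim(W_0+W_1)\le n+(d-1-\delta).$$
Also $\dim W\ge\ell+1$. It follows that
$$\Delta\le n+d-1+\ell(\delta-1)\le n+d-1+(n+d-\delta)(\delta-1)=\delta(n+d+1-\delta)-1\le k-1.\qquad\square$$

### 4.2. Lower bounds

The first example shows that Theorem 4.1 cannot be improved by one derivative.

**Theorem 4.3.** *Let $1\le k<(n+1)(d-1)$. There are admissible data of class $C^k$, with compact sets $K(a)$ and with $F$ the gradient of a smooth convex function of $y$, such that*
$$\Sigma=\operatorname{gph}S,\qquad f(\Sigma)=[0,1].$$
*With the leader (3.3), the feasible costs fill $[0,1]$, the problem is partially calm at its global minimizer, and every feasible process satisfies the maximum principle.*

*Proof.* Apply Lemma 2.3(a) with $m=d-1$ and $r=n+1$. Write $y=(w,v)\in\mathbb R^m\times\mathbb R$. Put $L=3n+3$ and $P=A_1(D)\times\dots\times A_n(D)$.

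For $1\le i\le n$, choose a smooth function $\chi_i:\mathbb R^m\to[0,1]$ equal to one near $[0,1]^m+3ie_1$. Take the supports disjoint and contained in $\{2<\|w\|_\infty<L\}$. By (F2), choose $\theta(a,w)$ with zero set
$$(P\times D)\cup(\mathbb R^n\times\{\|w\|_\infty\ge2\}).$$
Define $K(a)$ by $-L\le w_j\le L$, by $v\le3+\|a\|_2^2$, and by
$$G_\pm(a,y):=\theta(a,w)\pm\sum_{i=1}^n\chi_i(w)\big(a_i-A_i(w-3ie_1)\big)-v\le0.$$
The upper and lower bounds on $v$ are never active together. Hence one of the directions $(-\varepsilon w,\pm1)$, with $\varepsilon>0$ small, verifies MFCQ.

Let $\psi\ge0$ be a smooth convex function with zero set $[0,1]^m$. Set
$$h(y)=\psi(w)+v,\qquad F=\nabla h,\qquad f(a,y)=a_1+\dots+a_n+A_{n+1}(w).$$

We have $v\ge0$ on $K(a)$. The points $(w,0)$ with $w\in\{-L,L\}^m$ belong to $K(a)$, so $0\in\operatorname{co}K(a)$. If $y\in S(a)$, convexity gives $h(y)\le h(0)+\langle F(y),y\rangle\le0$. This forces $v=0$, $w\in[0,1]^m$ and $\theta(a,w)=0$. Conversely, $F=e_d$ at all such points, so they are solutions. Thus
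$$\operatorname{gph}S=P\times D\times\{0\},$$
and $f$ maps this set onto $[0,1]$ by (2.3).

At a point of $\operatorname{gph}S$, we have $\nabla f=(\mathbf 1,0)$, $\nabla F=0$ and $\nabla G_+=(0,-e_d)$. Write $a_i=A_i(\omega^i)$ and take $z_i=(\omega^i+3ie_1,0)\in\Lambda(a,y)$. The constraint $G_+$ is active at $(a,z_i)$, with gradient $(e_i,-e_d)$. The unit multiplier on this constraint satisfies (3.2) and gives $\xi_i=(-e_i,e_d)$. Hence (3.1) holds with $R(t_f)=0$, $\tau=1$, $\beta=n$, $\alpha_i=1/n$, and weight $n$ on $G_+$ in $\eta_0$.

Finally, $f\ge0$ on $[0,1]^n\times\mathbb R^d$, and the optimal value is zero. This gives partial calmness at the global minimizer. Proposition 3.2 completes the proof. □

In the second example the set $K$ is fixed, and its constraints are the only data that are not polynomial. The skew-symmetric part of the operator couples $y$ to $r$ distant points of $K$. Each of these points carries one of the $r$ interleaved digit sequences of the cost.

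**Theorem 4.4.** *Let $n=1$, $r\ge3$, $d\ge4r+2$ and $2\le2k<r(d-2r-1)$. In particular, $k=r^2$ is allowed. There are admissible data of class $C^k$ with $f$ quadratic, $F$ affine and monotone in $y$, and $K$ compact and independent of $a$, such that the following hold for the leader (3.3).*

(i) *For $a\in[0,1]$, the set $S(a)$ is nonempty, and it is a single point unless $a$ is a dyadic rational. Moreover, $f(a,y)=a$ for $y\in S(a)$. Thus every control is feasible, and $u=0$ is the only globally optimal one.*

(ii) *Every feasible process satisfies the maximum principle with $p\equiv0$, $\lambda=0$, $\tau=1$ and $\beta=2r$.*

(iii) *The problem is partially calm, with constant $2r$, at every local minimizer.*

(iv) *The local minimizers have dyadic final states and are dense among the feasible processes in $W^{1,1}\times L^\infty\times\mathbb R^d$.*

*Proof.* **Step 1: the data.** Apply Lemma 2.3 with $m=d-2r-1\ge2r+1$. Write
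$$y=(w,s,\sigma,v)\in\mathbb R^m\times\mathbb R^r\times\mathbb R^r\times\mathbb R,\qquad w=(w_0,b,c,\hat w),$$
where $w_0\in\mathbb R$, $b,c\in\mathbb R^r$, and $\hat w$ contains any remaining coordinates. In the order $(w_0,b,c,\hat w,s,\sigma,v)$, define
$$F(a,y)=(w_0-a,\ s,\ -\sigma,\ 0,\ -b,\ c,\ 1),\qquad f(a,y)=\sum_{i=1}^r(c_i-b_i^2).$$
The operator is monotone, since $\langle F(a,y)-F(a,y'),y-y'\rangle=(w_0-w_0')^2$. Also,
$$\langle F(a,y),y-y'\rangle=v-v'+(w_0-a)(w_0-w_0')-\langle s,b'\rangle+\langle\sigma,c'\rangle+\langle b,s'\rangle-\langle c,\sigma'\rangle.\tag{4.6}$$

For $\boldsymbol\omega=(\omega^1,\dots,\omega^r)\in D^r$, let $w(\boldsymbol\omega)$ be the point with
$$w_0=\sum_iA_i(\omega^i),\qquad b_i=B(\omega^i),\qquad c_i=B(\omega^i)^2+A_i(\omega^i),\qquad\hat w=0.$$
Put $L=4+\max B^2$. These points form a compact set $\mathcal C\subset(-L,L)^m$. By (F2), choose $\theta$ with zero set $\mathcal C\cup\{-L,L\}^m$. Let
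$$H(w,s,\sigma)=\Big(1-\sum_i\sigma_i\Big)\theta(w)+\sum_i\sigma_i\big(B(w)^2-A_i(w)\big)+L\|s-2B(w)\sigma\|_1,$$
$$K=\Big\{y:\ \|w\|_\infty\le L,\ \ \sigma\ge0,\ \ \sum_i\sigma_i\le1,\ \ H(w,s,\sigma)\le v\le L\Big\}.$$

We write the bound on $w$ as $2m$ linear inequalities. We write $H\le v$ as $2^r$ inequalities of class $C^k$, replacing the norm by $\langle\epsilon,s-2B(w)\sigma\rangle$ for each $\epsilon\in\{-1,1\}^r$. The set $K$ is compact.

For fixed $w$, the constraints on $(s,\sigma,v)$ are affine. They have a strictly feasible point: take $\sigma$ in the interior of the simplex, $s=2B(w)\sigma$, and $v$ slightly below $L$. The direction toward this point, combined with $\dot w=-\varepsilon w$ for small $\varepsilon>0$, verifies MFCQ.

The set $K$ contains the *vertex points* $(w',0,0,0)$ with $w'\in\{-L,L\}^m$. It also contains
$$z_i(w')=\big(w',\ 2B(w')e_i,\ e_i,\ B(w')^2-A_i(w')\big),\qquad w'\in[-L,L]^m.$$
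At $y'=z_i(w')$, the expression $-v'+\langle b,s'\rangle-\langle c,\sigma'\rangle$ equals
$$\Phi_i(w,w'):=A_i(w')-(b_i-B(w'))^2-(c_i-b_i^2).\tag{4.7}$$
Finally, since $\theta\le1$ and $A_i\le1$,
$$v\ge\theta(w)-2\|\sigma\|_1\quad\text{on }K.\tag{4.8}$$

**Step 2: the solution set.** Let $a\in[0,1]$ and $y\in K$. In (4.6), choose a vertex point whose coordinates $w_0',b',c'$ have the signs of $a-w_0,-s,\sigma$. This gives
$$\varphi(a,y)\ge v+(L-1)|w_0-a|+L\|s\|_1+L\|\sigma\|_1.$$
If $\varphi(a,y)=0$, this inequality and (4.8) force $s=\sigma=0$, $v=0$, $w_0=a$ and $\theta(w)=0$. As $|w_0|<L$, it follows that $w\in\mathcal C$.

Conversely, let $y=(w(\boldsymbol\omega),0,0,0)$ and $a=w_0$. For $y'\in K$, formula (4.6) and the inequality $v'\ge H(w',s',\sigma')$ give
$$\langle F(a,y),y-y'\rangle\le\sum_i\sigma_i'\Phi_i(w,w')+\langle b,s'-2B(w')\sigma'\rangle-L\|s'-2B(w')\sigma'\|_1.$$
Lemma 2.3(b) says that $\Phi_i(w,w')\le0$, and we have $\|b\|_\infty\le L$. The right side is therefore nonpositive. We conclude that
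$$S(a)=\Big\{(w(\boldsymbol\omega),0,0,0):\ \sum_iA_i(\omega^i)=a\Big\}.$$
At these points $f=\sum_iA_i(\omega^i)=a$. Now (2.3) proves (i).

**Step 3: the multiplier rule.** Fix $y=(w(\boldsymbol\omega),0,0,0)\in S(a)$. By (4.6) and (4.7), the set $\Lambda(a,y)$ contains all vertex points and the points $z_i(\omega^i)$. Multipliers satisfying (3.2) exist at each of them by (F3).

Since $G$ does not depend on $a$, the vector $\xi$ belonging to a point $y'$ is the $(a,y)$-gradient of (4.6). It is affine in $y'$, so a convex combination of such vectors can be computed at the barycenter. Take
$$\bar y=\frac1{2r}\sum_iz_i(\omega^i)+\frac12(\tilde w,0,0,0),\qquad\tilde w=(2a,0,0,0)-\frac1r\sum_i\omega^i\in[-L,L]^m.$$
Then $\bar y\in\operatorname{co}\Lambda(a,y)$, and
$$\bar w=(a,0,0,0),\qquad\bar s=b/r,\qquad\bar\sigma=\mathbf 1/(2r).$$
At $y'=\bar y$, the gradient of (4.6) has $b$-component $b/r$, $c$-component $-\mathbf 1/(2r)$ and $v$-component $1$. Its other components vanish. Adding $2r$ times this gradient to $\nabla f$ leaves only the $v$-component, which equals $2r$.

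Since $b_i\ge2$, the point $w(\boldsymbol\omega)$ lies outside $[0,1]^m$, so $B$ and all $A_i$ vanish near it. Also $\theta$ and $\nabla\theta$ vanish at this point. The $2^r$ constraints describing $H\le v$ are thus active at $y$, with $y$-gradients $(0,L\epsilon,0,-1)$. Giving each of them the weight $2r/2^r$ in $\eta_0$ cancels the remaining component. Proposition 3.2 now gives (ii).

**Step 4: an exact penalty inequality.** Let $a\in[0,1]$, $y\in K$ and $w'\in[0,1]^m$. Choose $\tilde w\in[-1,4]^m$ so that
$$\tfrac12(w'+\tilde w)=(a,\ 0,\ 2\cdot\mathbf 1,\ 0).$$
The midpoint of $z_i(w')$ and $(\tilde w,0,0,0)$ belongs to $\operatorname{co}K$. Substituting it into (4.6) and using (4.8), we obtain
$$\varphi(a,y)\ge v+(w_0-a)^2+2\|\sigma\|_1+\tfrac12\Phi_i(w,w')\ge\tfrac12\Phi_i(w,w').$$
Maximizing over $w'$ and summing over $i$ gives
$$f(a,y)+2r\varphi(a,y)\ge\sum_{i=1}^r\ \max_{w'\in[0,1]^m}\big[A_i(w')-(b_i-B(w'))^2\big].\tag{4.9}$$

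**Step 5: the local minimizers.** Consider a feasible process $(x^*,u^*,y^*)$ with digits $\boldsymbol\omega$ and final state $a^*$.

Suppose that only finitely many digits are nonzero. By Lemma 2.3(c), the right side of (4.9) is at least $\sum_iA_i(\omega^i)=a^*$ for all $y$ near $y^*$. The process is therefore a local minimizer, and the problem is partially calm there with constant $2r$.

Suppose instead that infinitely many digits are nonzero. Replace all digits beyond position $j$ by zero. This gives $a_j<a^*$ and $y_j\in S(a_j)$ with $(a_j,y_j)\to(a^*,y^*)$. The processes
$$\Big(\frac{a_j}{a^*}x^*,\ \frac{a_j}{a^*}u^*,\ y_j\Big)$$
are feasible, have smaller cost, and converge to $(x^*,u^*,y^*)$. So the given process is not a local minimizer, but it is a limit of local minimizers by the first case. This proves (iii) and (iv). □

**Corollary 4.5.** *For $n\ge1$ and $d\ge3$,*
$$k_{\rm grad}(n,d)=(n+1)(d-1),$$
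$$\max\Big\{(n+1)(d-1),\ \Big\lfloor\frac{d-2}4\Big\rfloor^2+1\Big\}\le k_{\rm mon}(n,d)\le k_{\rm all}(n,d)\le\bar k(n,d).$$
*Here $\bar k(n,d)=(n+2)(d-1)$ if $n\ge d-3$, and $\bar k(n,d)=\lfloor(n+d+1)^2/4\rfloor$ otherwise. In particular, $k_{\rm mon}$ and $k_{\rm all}$ lie between two absolute positive multiples of $d(n+d)$.*

*Proof.* Theorems 4.1 and 4.3 give the equality and the first lower bound. Put $r=\lfloor(d-2)/4\rfloor$. If $r\ge3$, apply Theorem 4.4 with $k=r^2$, and let the data depend on $a$ through $a_1$ only. If $r\le2$, the second lower bound does not exceed the first. The upper bound is Theorem 4.2, and its value follows by maximizing a quadratic. The last assertion follows from the two lower bounds and from $\bar k\le(d-1)(n+d)$. □

## 5. Discussion

In [4, Section 5], a follower that minimizes a convex function $h$ is treated as the special case $F=\nabla_yh$. Corollary 4.5 separates such operators from general monotone ones. For instance, let $n=1$ and $d=402$. For a gradient of a convex function, $802$ derivatives make $f(\Sigma)$ null. For an affine monotone operator, the maximum principle can accept every feasible process even when the data have $10\,000$ derivatives.

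The degeneracy in Theorem 4.4 does not come from a wasteful estimate of the subdifferential of the gap function. Consider any condition that is necessary at partially calm local minimizers and whose solution set is closed in $W^{1,1}\times L^\infty\times\mathbb R^d$. By (iii) and (iv), every feasible process of the example satisfies it. Since the state constraint is inactive, stronger inward pointing conditions do not help either.

For a fixed set $K$, the quadratic growth requires nonconvexity.

**Proposition 5.1.** *Let $d\ge3$, let $G$ be independent of $a$, and let $K$ be convex. Then $f(\Sigma)$ is null for admissible data of class $C^k$ with $k\ge n+2d-3$.*

*Proof.* The set $\Lambda(a,y)$ is convex, and $\xi_i$ is affine in $z_i$. We may therefore replace the $z_i$ by their barycenter, at which a multiplier exists by (F3). In the reduction of Section 4.1, the blocks (4.1) then have $\ell\le1$ and $\Delta\le n+d-1+\ell(d-2)\le k$. □

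In both examples, the graph of $S$ over the reachable states is a Cantor set. We verify partial calmness directly and do not claim the uniform parametric error bound, which [4] offers as a sufficient condition for it. The upper bounds concern extremals with $R(t_f)=0$ and $\tau>0$. They make no assertion about the costs of extremals with $R(t_f)\ne0$.

## 6. Conclusions

The hypotheses of the gap function maximum principle of [4] allow every feasible process to be an extremal, even when the costs fill an interval. Under MFCQ and for $d\ge3$, the smoothness needed to confine the extremals with zero adjoint arc and zero measure to a null set of costs is exactly $(n+1)(d-1)$ for gradients of convex functions. For monotone operators, and for arbitrary ones, it is of order $d(n+d)$. We have not found its exact value in these two cases. For fixed $n$, our bounds on the coefficient of $d^2$ are $1/16$ and $1/4$.

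## References

[1] S.O. Lopes, F.A.C.C. Fontes, M.R. de Pinho, An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints, Systems Control Lett. 62 (2013), 686-692.

[2] J.J. Ye, D.L. Zhu, Q.J. Zhu, Exact penalization and necessary optimality conditions for generalized bilevel programming problems, SIAM J. Optim. 7 (1997), 481-507.

[3] F. Benita, S. Dempe, P. Mehlitz, Bilevel optimal control problems with pure state constraints and finite-dimensional lower level, SIAM J. Optim. 26 (2016), 564-588.

[4] R. El Idrissi, L. Lafhim, Y. Ouakrim, Pontryagin optimality conditions for generalized bilevel optimal control problems with pure state inequality constraints, J. Appl. Numer. Optim. 6 (2024), 229-248.

[5] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

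[6] A.P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939), 62-70.

[7] L. Rifford, A Morse–Sard theorem for the distance function on Riemannian manifolds, Manuscripta Math. 113 (2004), 251-265.

[8] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016), 757-790.

[9] E. Pauwels, Conservative parametric optimality and the ridge method for tame min-max problems, arXiv:2104.00283.

[10] E.M. Kalmoun, On local minimizers of the gap penalty for generalized bilevel programs, arXiv:2612.32369.

[11] A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, J. Optim. Theory Appl. 31 (1980), 143-165.

[12] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979), 593-594.

[13] E.L. Grinberg, On the smoothness hypothesis in Sard's theorem, Amer. Math. Monthly 92 (1985), 733-734.
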